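# THE PRICE OF HIERARCHY IN CLUSTERING WITH RELATIONAL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

We ask how closely a single hierarchy can follow the optimal clusterings of $n$ units in a metric space when every cluster must be connected in a given graph. The three criterion functions considered by Ferligoj and Batagelj give three different answers. The best worst-case factor is bounded for the minimum criterion, is $(\log\log n)^{\Theta(1)}$ for the maximum criterion, and is $\Theta(n)$ for Ward's criterion in Euclidean space. The lower bounds hold for every hierarchical method. For the maximum criterion the upper bound comes from a randomized polynomial procedure, which also approximates the connected $k$-diameter and $k$-center problems within $O((\log\log n)^9)$.

Key words: relational constraint, price of hierarchy, connected $k$-center.

Ferligoj and Batagelj [1982] extended agglomerative clustering to clusters that must be connected in a given relation. They justified it by an approximation, their formula (4): a good clustering into $k$ clusters should result from one fusion in a good clustering into $k+1$ clusters. In their example the hierarchical solution was within one percent of the best solution found.

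This paper studies the limits of that approach. We allow any rule for choosing the fusions and ask what can be guaranteed at all levels at once. Without the constraint a constant factor can be guaranteed for each of the three criteria in their Table 1. With the constraint this remains true for only one of them.

## Clustering Problem

We use the following notions.

| | |
|---|---|
| $E$ | set of $n\ge16$ *units* |
| $d$ | metric on $E$; distinct units may be at distance 0 |
| $R$ | symmetric and reflexive relation whose graph $(E,R)$ is connected |
| $\Phi_k(R)$ | set of *feasible* clusterings: partitions of $E$ into $k$ sets inducing connected subgraphs |
| $\lambda$ | $\lceil\log_2\log_2 n\rceil$ |

Diameters of sets of units are measured by $d$, which need not be related to $R$. For $x\in W\subseteq E$, let $B_W(x,t)$ be the component containing $x$ of the subgraph induced by $\{y\in W: d(x,y)\le t\}$.

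The criterion functions $P(\mathscr C)$ are:

- *minimum*: the sum over $C\in\mathscr C$ of the length of a minimal spanning tree of $C$, where all pairs in $C$ may serve as edges;
- *maximum*: $\max_{C\in\mathscr C}\operatorname{diam}C$;
- *Ward's*: $\sum_{C\in\mathscr C}\sum_{x\in C}\|x-\bar C\|^2$, where the units lie in a Euclidean space and $\bar C$ is the mean of $C$.

Let $P_k^*$ be the minimum of $P$ over $\Phi_k(R)$. A *hierarchy* is a sequence $\mathscr C_n,\dots,\mathscr C_1$ with $\mathscr C_k\in\Phi_k(R)$, each obtained from its predecessor by one fusion. It has *guarantee* $\rho$ iff

$$P(\mathscr C_k)\le\rho P_k^*\qquad\text{for all }k.$$

The *price of hierarchy* $\rho(n)$ is the least $\rho$ such that every instance with $n$ units has a hierarchy with guarantee $\rho$.

## Hierarchies with Relational Constraint

**Theorem 1.** Under relational constraint:

(i) for the minimum criterion, $\rho(n)\le10$;

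(ii) for the maximum criterion, $(\lambda-2)/3\le\rho(n)\le O(\lambda^{18})$;

(iii) for Ward's criterion, $(n-5)/3\le\rho(n)\le O(n)$.

The upper bound in (ii) is the main difficulty. It follows from a theorem on turning overlapping connected sets into disjoint ones.

**Theorem 2.** There is a number $g=g(n)=O(\lambda^9)$, $g\ge1$, with the following property. In an instance with at most $n$ units, let $Z$ be a set of *roots*. Suppose that every unit is joined to a root by a path whose vertex set has diameter at most $r$, where $r>0$. Then there is a feasible clustering in which each cluster contains exactly one root and lies within distance $gr$ of it. Given the paths, it can be found in expected polynomial time.

The proof is in the Appendix. The theorem also has an algorithmic consequence.

**Theorem 3.** For the maximum criterion one can find in expected polynomial time a hierarchy with guarantee $64g^2$ and, for any given $k$, a clustering $\mathscr C\in\Phi_k(R)$ with $P(\mathscr C)\le4gP_k^*$.

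We now derive the upper bounds. The lower bounds are proved in the section Examples.

### Procedure for Building the Hierarchy

We use the nesting scheme of Lin, Nagarajan, Rajaraman and Williamson [2010]. Let $M$ be a function on feasible clusterings that vanishes when all clusters have diameter 0, and let $c\ge2$. Suppose that the following holds.

(N) If $r>0$ and $M(\mathscr A)\le r$, then $\mathscr A$ has a feasible coarsening $\mathscr B$ such that $M(\mathscr B)\le cr$, and $|\mathscr B|\le k$ for every $k$ with $P_k^*\le r$.

The procedure is:

1. Let $\mathscr A_0$ consist of the components of the graph of related pairs at distance 0. Choose $r_0>0$ below every positive value of $P$, and put $r_j=c^jr_0$.
2. For $j=1,2,\dots$, until one cluster remains, obtain $\mathscr A_j$ from $\mathscr A_{j-1}$ by (N) with $r=r_j$.
3. Fill in the other levels. Assemble the clusters of $\mathscr A_j$ one after another, each by adding one neighbouring cluster of $\mathscr A_{j-1}$ at a time. Assemble $\mathscr A_0$ from single units in the same way.

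By induction $M(\mathscr A_j)\le r_{j+1}$, so step 2 is legitimate. Levels $k\ge|\mathscr A_0|$ have value 0. If $|\mathscr A_j|\le k<|\mathscr A_{j-1}|$, then $P_k^*>r_{j-1}$. For $j>1$ this follows from (N), and for $j=1$ from the fact that a feasible clustering of value 0 refines $\mathscr A_0$. Hence

$$M(\mathscr A_{j-1})\le cP_k^*,\qquad M(\mathscr A_j)\le c^2P_k^*. \tag{1}$$

### Application to the Three Criteria

Let $\mathscr O$ be a feasible clustering with $P(\mathscr O)\le r$ and as few clusters as possible.

*Minimum criterion.* Take $M=P$, and let $\mathscr B$ be the finest common coarsening of $\mathscr A$ and $\mathscr O$. Its clusters are connected, and the spanning trees of $\mathscr A$ and $\mathscr O$ together span them. So (N) holds with $c=2$.

The clustering $\mathscr C_k$ consists of clusters of $\mathscr A_{j-1}$ and $\mathscr A_j$, and at most one unfinished cluster of $\mathscr A_j$. Passing to a subset at most doubles the length of a minimal spanning tree, as one sees by shortcutting a tour around the tree. By (1),

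$$P(\mathscr C_k)\le P(\mathscr A_{j-1})+2P(\mathscr A_j)\le10P_k^*.$$

*Maximum criterion.* Take $M=P$. Choose roots greedily, as in Drexler et al. [2022]: while some unit $z$ is uncovered, make it a root and cover $B_E(z,r)$. This set contains the cluster of $z$ in $\mathscr O$, so there are at most $|\mathscr O|$ roots. Every unit has a path of diameter at most $2r$ to a root.

Contract each cluster of $\mathscr A$ to one unit, which is a root if the cluster contains one. Define the distance between two different new units as the largest distance between their members. This is a metric, and the paths now have diameter at most $4r$. Theorem 2 gives (N) with $c=8g$. Since $\mathscr C_k$ refines $\mathscr A_j$, (1) gives the guarantee $64g^2$. The procedure does not need to know $\mathscr O$, and the number of values $r_j$ is polynomial in the length of the input.

For a single $k$, take the least value $r$ of $d$ for which the greedy choice gives at most $k$ roots. Then $r\le P_k^*$. If $r=0$, use the sets $B_E(z,0)$ as clusters. Otherwise Theorem 2 gives clusters of diameter at most $4gr$. Detach leaves of spanning trees of the clusters until there are exactly $k$ clusters. This proves Theorem 3.

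*Ward's criterion.* Take

$$M(\mathscr C)=\sup_{\delta>0}\ \delta^2\,\bigl|\{C\in\mathscr C:\operatorname{diam}C>\delta\}\bigr|. \tag{2}$$

A cluster $C$ contributes between $\frac12(\operatorname{diam}C)^2$ and $\frac12|C|(\operatorname{diam}C)^2$ to $P$. Hence $M(\mathscr O)\le2r$ and $P(\mathscr C_k)\le\frac n2M(\mathscr A_j)$. The next lemma, proved in the Appendix, gives (N) with an absolute constant $c$. By (1) the guarantee is then $c^2n/2$.

**Lemma 1.** Let $M$ be given by (2), and let $\mathscr A,\mathscr O$ be feasible with $M(\mathscr A),M(\mathscr O)\le m$, where $m>0$. Then $\mathscr A$ has a feasible coarsening $\mathscr B$ with $|\mathscr B|\le|\mathscr O|$ and $M(\mathscr B)=O(m)$.

## Other Work on Hierarchies and Connected Clusters

Without constraint the price of hierarchy is 1 for the minimum criterion, attained by single linkage. It is bounded for Ward's criterion [Lin et al., 2010]. For the maximum criterion its supremum over $n$ is $3+2\sqrt2$ [Arutyunova & Röglin, 2022]. We know of no earlier study of this price under a relational constraint.

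For a single $k$, the maximum criterion gives the *connected $k$-diameter problem*. Up to a factor 2 this is the connected $k$-center problem of Ge et al. [2008]. Drexler et al. [2022] approximate both within $O(\log^2k)$. Eube and Röglin [2026] report this as the best known factor and prove $\Omega(\log^*k)$ hardness. The bound of Theorem 3 is asymptotically better once $\log k\ge\lambda^5$, and exponentially better when $k$ is a power of $n$. For small $k$ the earlier bound remains the better one.

Drexler et al. also show that disjoint clusters can be worse than overlapping ones by a factor $\Omega(\log\log k)$. Our second example adapts their idea, and uses one level of the hierarchy to force the overlaps. Theorem 2 shows that this gap never exceeds a fixed power of $\log\log n$.

The closest result to Theorem 2 is due to Chen, Hathcock, Hershkowitz and Ravi [2025]. They merge $n$ given paths into a tree in which each route switches paths $O(\log n)$ times, which yields $g=O(\log n)$. They also show that this many switches can be necessary, so Theorem 2 cannot be proved by counting switches.

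Our proofs use several known tools: exponential clocks [Buchbinder, Naor & Schwartz, 2013], degree reduction by sampling [Gfeller & Vicari, 2007], shortening of labels [Linial, 1992], ball growing [Linial & Saks, 1993], and a theorem of Rozhoň and Ghaffari [2020] stated in the Appendix.

## Examples

*Ward's criterion.* Let $m=\lfloor(n-2)/4\rfloor$. On the real line place two related units $x,y$ at 0. Divide the other units into four paths of at least $m$ units each. Place two paths at $-1$ and join an end of each to $x$. Place the other two at $+1$ and join an end of each to $y$.

The only clustering in $\Phi_5(R)$ of value 0 consists of $\{x,y\}$ and the four paths. Every hierarchy with a finite guarantee contains it. At level 2, the cluster containing $x$ and $y$ must then contain three of the paths, so

$$P(\mathscr C_2)\ge4\cdot\frac{2m\cdot m}{3m}=\frac{8m}3 .$$

Cutting the edge $xy$ shows that $P_2^*<2$. Thus $\rho(n)\ge4m/3\ge(n-5)/3$, even for one variable and a relation that is a tree.

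*Maximum criterion.* Let $h=\lfloor\log_2\log_2n\rfloor-1$. Put

$$m_0=1,\qquad q_j=m_{j-1}+1,\qquad m_j=q_1q_2\cdots q_j .$$

The units are the pairs $(a,i)$ with $a\in\prod_{j=1}^h\{1,\dots,q_j\}$ and $0\le i\le h$. The *word* of $(a,0)$ is $a$. For $i\ge1$, the word of $(a,i)$ is $a$ with its $i$th letter replaced by a new symbol $*$. Let $d$ be the Hamming distance between words. Relate $(a,i)$ to $(a,i+1)$, and relate any two units with the same word. This graph is connected.

By induction $m_j+1\le2^{2^j}$, so there are $(h+1)m_h\le2^{2^{h+1}}\le n$ units. To reach exactly $n$, attach pendant copies to one unit at distance 0; they do not affect the argument.

Let $k=m_{h-1}$. Grouping the units by $(a_1,\dots,a_{h-1})$ gives $k$ connected clusters of diameter at most 3, so $P_k^*\le3$. The partition by words is the only clustering of its size with value 0. In a hierarchy with a finite guarantee, $\mathscr C_k$ therefore never separates units with the same word.

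Choose a representative unit in each cluster of $\mathscr C_k$. We select letters $c_h,\dots,c_1$ so that, for $j\ge1$, the set

$$D_j=\{(a,i): i\le j,\ a_l=c_l\text{ for all }l>j\}$$

meets at most $m_{j-1}$ clusters. This holds for $D_h=E$. Given $D_j$, choose $c_j$ different from the $j$th letter of the representative of every cluster meeting $D_j$. This is possible because $q_j>m_{j-1}$.

All words in $D_{j-1}\subseteq D_j$ have $j$th letter $c_j$. So a cluster meeting $D_{j-1}$ has its representative outside $D_{j-1}$, and contains an edge leaving this set. Such an edge starts at a unit $(a,j-1)\in D_{j-1}$. For $j\ge2$ these units have only $m_{j-2}$ different words, which completes the induction.

The cluster of $(c,0)$ meets every $D_j$, so the word of its representative differs from $c$ in all $h$ letters. Hence $\rho(n)\ge h/3\ge(\lambda-2)/3$. This completes the proof of Theorem 1.

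Zero distances are not essential. Perturb either example so that all distances are positive. There are finitely many hierarchies, so a guarantee attained for arbitrarily small perturbations is also attained in the limit.

## Conclusion

Under a relational constraint no hierarchical method has a constant guarantee for the maximum criterion, or a sublinear one for Ward's criterion. This covers every choice of Lance–Williams coefficients, including the two variations of Ward's strategy proposed by Ferligoj and Batagelj. For the maximum criterion the unavoidable loss is only a power of $\log\log n$.

We have not determined that power, which lies between 1 and 18. Our constants are too large for practical use. For the minimum and Ward's criteria the upper bounds assert existence only, since their proofs use optimal clusterings.

## Appendix: The Proofs of Theorem 2 and Lemma 1

### Proof of Theorem 2

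Scale so that $r=1$, and delete from $R$ all pairs at distance greater than 1. The given path $\pi(x)$ from $x$ to a root is not affected. For $x\in W\subseteq E\setminus Z$, let $\pi_W(x)$ be the longest initial segment of $\pi(x)$ inside $W$. The next unit of $\pi(x)$ is its *exit*. A *bundle* of a family of such segments is the union of a connected component of their intersection graph. The bundles are connected and pairwise disjoint.

A *partial clustering* consists of disjoint connected clusters, one containing each root. Its units are *placed*. Its *radius* is the largest distance from a placed unit to the root of its cluster. We start with the roots alone and enlarge the clusters by a single operation.

*Absorption.* Take pairwise disjoint connected sets of diameter at most $\delta$. If such a set contains or is adjacent to a placed unit, then each component of its unplaced part is adjacent to a placed unit. Add that component to the cluster of that unit. Doing this for all the sets simultaneously increases the radius by at most $\delta+1$.

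The proof has three parts. The first places each unit with a fair probability, independently for distant units. The second colours graphs that have no large independent set. The third applies the first to the sets containing many mutually distant units, and the second to the rest.

**1. Random placement.**

**Lemma 2.** Let $s=26\lambda+28$. There are a random partial clustering of radius $O(\lambda^2)$ and events $S_x$, $x\in E\setminus Z$, such that:

(a) $S_x$ implies that $x$ is placed;

(b) $\Pr(S_x)\ge1/(34\lambda)$;

(c) for units at pairwise distances greater than $s$, the events are mutually independent.

*Proof.* Put $\Lambda_i=8\lambda n^{2^{-i}}$, so that $\Lambda_\lambda\le16\lambda$. We first construct, deterministically, sets $E\setminus Z=W_0\supseteq\dots\supseteq W_\lambda$. Each $x\in W_i$ receives a probability vector $\mu_i^x$ on the units within distance $4i$ of $x$. For $F\subseteq W_i$ write

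$$\mu_i^F(z)=\max_{x\in F}\mu_i^x(z),\qquad \|F\|_i=\sum_z\mu_i^F(z).$$

We maintain

$$\|B_{W_i}(x,2)\|_i\le\Lambda_i\qquad\text{for all }x\in W_i. \tag{3}$$

Let $\mu_0^x$ be concentrated at $x$. Then (3) holds because $\Lambda_0\ge n$.

Given stage $i<\lambda$, put $a=\Lambda_{i+1}/2$, so that $a^2=2\lambda\Lambda_i$. Start with $W=W_i$. While some $x\in W$ has $\|B_W(x,6)\|_i>a^2$, remove $B_W(x,6)$ from $W$ and call it a *block of stage $i$*. What remains is $W_{i+1}$.

Write $B$ for $B_{W_{i+1}}$. Call $x\in W_{i+1}$ *heavy* if $\|B(x,4)\|_i\ge a$, and *light* otherwise. Put

$$\mu_{i+1}^x=\begin{cases}\mu_i^{B(x,4)}\big/\|B(x,4)\|_i& x\text{ heavy},\\ \mu_i^x& x\text{ light}.\end{cases}$$

Consider $y\in B(x,2)$. We have $B(y,4)\subseteq B(x,6)$, so the heavy units $y$ together contribute at most $\|B(x,6)\|_i/a\le a$ to $\|B(x,2)\|_{i+1}$. We also have $B(x,2)\subseteq B(y,4)$. So if some $y$ is light, the light units together contribute at most $\|B(y,4)\|_i<a$. This proves (3) for $i+1$.

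Finally, let the single units of $W_\lambda$ be the blocks of stage $\lambda$. The blocks partition $E\setminus Z$, are connected, and have diameter at most 12.

Now draw independent exponential variables $\xi_{i,z}$ of mean 1, for $0\le i\le\lambda$ and $z\in E$. Fix a stage $i$. For $x\in W_i$ let

$$\tau(x)=\min_z\ \xi_{i,z}/\mu_i^x(z),$$

and let the *centre* $z(x)$ be the minimizer, which is almost surely unique. Call $x$ *safe* if

$$\xi_{i,z}>\tau(x)\,\mu_i^{B_{W_i}(x,2)}(z)\qquad\text{for every }z\ne z(x).$$

If $x,y$ are safe and $\pi_{W_i}(x)$ meets $\pi_{W_i}(y)$, then $z(x)=z(y)$. Indeed, suppose that $\tau(y)\le\tau(x)$. Then $y\in B_{W_i}(x,2)$ and $\xi_{i,z(y)}\le\tau(x)\mu_i^y(z(y))$, so the safety of $x$ forces $z(y)=z(x)$. The bundles of the segments of safe units therefore have diameter at most $8i+2$.

For $i=0,\dots,\lambda$ in turn, apply absorption to these bundles and then to the blocks of stage $i$. The final radius is $O(\lambda^2)$.

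The *leader* of a block $F$ of stage $i$ is its unit with the least $\tau$, with ties broken in a fixed order. Say that $F$ *succeeds* if its leader $x$ is safe and the exit of $\pi_{W_i}(x)$ is a root or lies in a block that succeeds. The latter block belongs to an earlier stage. By induction, a successful block is placed by the end of its stage. Let $S_x$ be the event that the block containing $x$ succeeds. This gives (a).

The leader's value $\tau=\min_z\xi_{i,z}/\mu_i^F(z)$ is exponential with rate $\|F\|_i$. Condition on $\tau$ and on the minimizer $z^*$. This determines the leader, whose centre is $z^*$. By lack of memory, the variables $\xi_{i,z}-\tau\mu_i^F(z)$ for $z\ne z^*$ are independent exponentials of mean 1. By (3) the leader is safe with conditional probability at least $e^{-\tau\Lambda_i}$. Averaging over $\tau$,

$$\Pr(\text{the leader of }F\text{ is safe})\ge\frac{\|F\|_i}{\|F\|_i+\Lambda_i}. \tag{4}$$

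For $i<\lambda$ we have $\|F\|_i>2\lambda\Lambda_i$, so (4) is at least $1-1/(2\lambda)$. The leader, its safety and its exit depend only on the variables of stage $i$, and the success of earlier blocks is independent of these. By induction, a block of stage $i<\lambda$ fails with probability at most $(i+1)/(2\lambda)\le1/2$. By (4), a block of stage $\lambda$ then succeeds with probability at least $\frac12(1+16\lambda)^{-1}\ge1/(34\lambda)$. This gives (b).

The leader of $F$ and its safety depend only on variables $\xi_{i,z}$ with $z$ within distance $4i+2$ of $F$. Every block containing a possible exit lies within distance 13 of $F$. By induction, the success of $F$ depends only on variables with $z$ within distance $13i+2$ of $F$. So $S_x$ depends only on variables with $d(x,z)\le13\lambda+14=s/2$. This gives (c). ∎

**2. Consistent colourings.**

The *$t$-neighbourhood* of a vertex in a graph is the subgraph induced by the vertices at most $t$ edges away. We use the following result [Rozhoň & Ghaffari, 2020, Theorem 2.3], restated without the language of distributed computing.

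*For each $N\ge2$ there are $t_0=O(\log^7N)$, $D_0=O(\log^3N)$ and a deterministic algorithm with the following property. Given a graph whose vertices carry distinct labels from $\{1,\dots,N\}$, it colours the vertices with $O(\log N)$ colours. The colour of a vertex depends only on its labelled $t_0$-neighbourhood. Any two vertices joined by a monochromatic path are at graph distance at most $D_0$.*

Graphs with fewer than $N$ vertices are covered by adding isolated vertices. The algorithm can be run in time polynomial in $N$.

**Lemma 3.** Let $K=\lceil68\lambda\ln n\rceil$. There are $t=O(\lambda^8)$ and $D=O(\lambda^4)$ with the following property. Take at most $n$ graphs on subsets of $\{1,\dots,n\}$, none with an independent set of size $K$. They can be coloured from a common set of $O(\lambda)$ colours so that:

(a) in each graph, vertices joined by a monochromatic path are at graph distance at most $D$;

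(b) a vertex with identical $t$-neighbourhoods in two of the graphs has the same colour in both.

*Proof.* Put $\Delta_i=24\,n^{2^{-i}}\ln n$. For $i=0,\dots,\lambda-1$, mark each element of $\{1,\dots,n\}$ independently with probability $p_i=\frac12n^{-2^{-i-1}}$. Use fresh marks in each round, and the same marks in all graphs. In each graph delete simultaneously the unmarked remaining vertices that have a marked remaining neighbour.

Suppose that the remaining degrees are at most $\Delta_i$ before round $i$, as they are for $i=0$. Since $p_i\Delta_i=\Delta_{i+1}/2\ge12\ln n$, Chernoff's bound shows that a vertex has more than $\Delta_{i+1}$ marked neighbours with probability at most $n^{-4}$. Since $p_i\Delta_{i+1}=12\ln n$, a vertex of degree above $\Delta_{i+1}$ has no marked neighbour with probability at most $n^{-12}$. A marked vertex keeps only its marked neighbours. So, outside these events, the degrees after the round are at most $\Delta_{i+1}$.

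With probability at least $1-2\lambda/n^2$ none of these events occurs in any graph or round. Fix such marks. In each graph $H$ the surviving set $S$ then induces degrees at most $48\ln n$, so $|S|\le K(1+48\ln n)$. Every vertex is within $\lambda$ edges of $S$. Let $H^*$ be the graph on $S$ joining vertices at most $2\lambda+1$ edges apart in $H$.

We next shorten the labels. For $x\in S$, at most $|S|\log_2n$ primes divide some difference $x-y$ with $y\in S\setminus\{x\}$. So there is a bound $Q=(\log n)^{O(1)}$, depending only on $n$, such that some prime $q\le Q$ divides none of them. Take $t_0$ and $D_0$ for $N=Q^2$, and note that $\log N=O(\lambda)$.

Label $x\in S$ by $(q,\,x\bmod q)$, where $q$ is the least prime dividing no difference $x-y$ with $y\ne x$ within $2(t_0+D_0+1)$ edges of $x$ in $H^*$. There are at most $N$ possible labels, and vertices within that distance have different labels. Colour $x$ by applying the cited algorithm to its labelled $t_0$-neighbourhood in $H^*$.

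The $(t_0+D_0+1)$-neighbourhood of $x$ has distinct labels. Running the algorithm on it reproduces our colours up to distance $D_0+1$ from $x$. Hence no monochromatic path of $H^*$ starting at $x$ reaches distance $D_0+1$.

Give every vertex of $H$ the colour of its nearest vertex in $S$, taking the smallest in case of ties. Adjacent vertices use equal or adjacent vertices of $H^*$, so (a) holds with $D=(2\lambda+1)D_0+2\lambda$. With the marks fixed, membership in $S$ is determined by the $\lambda$-neighbourhood in $H$. The later steps look $O(t_0+D_0)$ edges far in $H^*$. So (b) holds with $t=O(\lambda(t_0+D_0))$. ∎

**3. Placing all units.**

Put $w=2sD+3$ and $T=2w+2st=O(\lambda^9)$. Start with $W=E\setminus Z$. For $x\in W$, choose greedily a maximal subset of $B_W(x,2T)$ with pairwise distances greater than $s$. If it has at least $K$ units, remove $B_W(x,2T)$ from $W$ and call it a *wide set*. Repeat until no $x\in W$ gives a wide set.

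Apply Lemma 2. A given wide set contains no placed unit with probability at most $(1-1/(34\lambda))^K\le n^{-2}$. So with probability at least $1-1/n$ all wide sets contain placed units. Absorb them. All units outside $W$ are now placed, and the radius is $O(\lambda^9)$.

For $x\in W$ define

$$V(x)=\{z\in W: x\in B_W(z,T)\}.$$

Let $H_x$ be the graph on $V(x)$ that joins two units whenever their distance $d$ is at most $2s$. We have $x\in V(x)\subseteq B_W(x,2T)$, and the last set is covered by fewer than $K$ balls of radius $s$. So $H_x$ has no independent set of size $K$. Number the units, apply Lemma 3 to the graphs $H_x$, and give $x$ its colour in $H_x$.

We claim that $d(x_0,x_m)\le2sD$ whenever $x_0,\dots,x_m\in W$ have the same colour and consecutive segments $\pi_W(x_j)$ intersect. Suppose not, and let $x_m$ be the first unit of the sequence farther than $2sD$ from $x_0$. Consecutive units are at distance at most 2. So the union $U$ of the segments is a connected subset of $W$ within distance $w$ of $x_0$.

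Let $z\in W$ satisfy $d(z,x_0)\le w+2st$. Then $U$ lies within distance $T$ of $z$. Being connected, $U$ is either contained in $B_W(z,T)$ or disjoint from it. Therefore

$$z\in V(x_j)\iff z\in V(x_0)\qquad(0\le j\le m).$$

In particular $x_j\in V(x_0)$. In both $H_{x_j}$ and $H_{x_0}$, the $t$-neighbourhood of $x_j$ lies within distance $w+2st$ of $x_0$, so the two neighbourhoods are identical. By Lemma 3(b), $x_0,\dots,x_m$ is a monochromatic walk in $H_{x_0}$. Lemma 3(a) now gives $d(x_0,x_m)\le2sD$, a contradiction.

By the claim, the bundles of the segments $\pi_W(x)$ of one colour have diameter at most $4sD+2$. Each is adjacent to a placed unit, since the exits lie outside $W$. Absorb the bundles one colour at a time. This places every unit and adds $O(\lambda sD)=O(\lambda^6)$ to the radius, which remains $O(\lambda^9)$.

All steps take polynomial time, with the exponential variables sampled to polynomially many bits. Each of the two random steps can be checked and repeated if it fails. This proves Theorem 2. ∎

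### Proof of Lemma 1

Put $b=57$, and choose an integer $i_0$ with $n\le mb^{2-2i_0}$. The *class* of a cluster is the least integer $i\ge i_0$ such that its diameter is at most $b^i$. By (2), $\mathscr A$ and $\mathscr O$ together have at most $2mb^{2-2i}$ clusters of class $i$.

Call the clusters of $\mathscr A$ *atoms*, and let $U^+$ be the union of the atoms meeting a set $U$. An *item* is a nonempty union $U$ of clusters of $\mathscr O$ for which $U^+$ is connected. For $i=i_0,i_0+1,\dots$ we form a list $I_i$ of items of diameter at most $b^i$. It contains:

- every cluster of $\mathscr O$ of class $i$;
- for each atom of class $i$ that meets a cluster of $\mathscr O$ of class at most $i$, one such cluster;
- the items passed up from level $i-1$.

Two entries of $I_i$ are adjacent if an atom of class at most $i$ meets both. We group the entries in 14 rounds. At the start of a round all ungrouped entries are available. While some entry is available, consider the balls around it in the graph of available entries.

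1. If for some $j\le13$ the ball of radius $j+1$ is at most twice as large as the ball of radius $j$, make the latter a group, coloured by the number of the round. The former becomes unavailable for this round.
2. Otherwise the ball of radius 14 has more than $2^{14}$ entries. It becomes an uncoloured group and is no longer available.

Groups of the same colour are nonadjacent, and each round groups at least half of the ungrouped entries. Make each entry left after 14 rounds an uncoloured group. There are then at most $2^{-13}|I_i|$ uncoloured groups.

The union of any group is an item of diameter at most $29b^i+28b^i=b^{i+1}$. Pass the unions of the uncoloured groups up to level $i+1$. Since $2^{-13}b^2<1/2$, induction gives

$$|I_i|\le4mb^{2-2i}. \tag{5}$$

In particular, the lists are eventually empty.

We build $\mathscr B$ from whole atoms. Treat the levels in decreasing order, and within a level treat one colour at a time. Let $U$ be the union of a coloured group. If no unit of $U^+$ is placed, make $U^+$ a new cluster, *born* at this level. Otherwise add each component of the unplaced part of $U^+$ to the cluster of a neighbouring placed unit of $U^+$. That cluster contains an atom meeting $U$, and hence a unit of $U$.

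By downward induction, after level $i$ the set $U^+$ is placed for every $U\in I_i$. Each atom meets an entry whose level is at least the class of the atom. So all atoms are eventually placed, and those still unplaced when level $i$ begins have class at most $i$. Thus $\mathscr B$ is a feasible coarsening of $\mathscr A$. Each of its clusters contains a cluster of $\mathscr O$, so $|\mathscr B|\le|\mathscr O|$.

Two groups of the same level $i$ and the same colour meet no common atom of class at most $i$, so their treatments do not interact. Every unit added to an existing cluster is within $b^{i+1}+b^i$ of a unit that belonged to it before that colour was treated. One colour therefore increases a diameter by at most $4b^{i+1}$, and a new cluster also has diameter at most $4b^{i+1}$. A cluster born at level $i$ ends with diameter at most

$$14\cdot4\sum_{j\le i}b^{j+1}\le b^{i+2}.$$

Given $\delta>0$, let $i$ be the least integer with $b^{i+2}>\delta$. Clusters of diameter greater than $\delta$ are born at levels at least $i$. By (5) there are at most $5mb^{2-2i}$ of them. Hence $M(\mathscr B)\le5b^6m$. ∎
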